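\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mybox}[1]{\begin{center}\framebox{\parbox[c]{6.2in}{#1}}\end{center}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ent}{\mathsf{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Decision Delay of Error-Free Byzantine Consensus\\ near Capacity in Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far must the decisions of a consensus algorithm lag behind when it runs within $\eps$ of capacity? We study this question for deterministic, error-free algorithms on infinite input streams. The network is synchronous and complete, with $n$ nodes, positive integer link capacities, and up to $f$ Byzantine nodes, where $1\le f<n/3$. If $n\le 3f+2$, every such network admits delay $O(\log(1/\eps))$. For every $n\ge 3f+3$ there are networks whose optimal delay lies between $\Omega(1/\eps)$ and $O(\eps^{-1}\log(1/\eps))$. The lower bound applies whenever some set of $n-f$ nodes has two cuts whose two-way capacity equals the capacity of consensus. When there is no such cut at all, logarithmic delay is achievable for every $n$. The constants depend on the network.
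\end{abstract}

\section{Introduction}
\label{sec:intro}

Liang and Vaidya \cite{LVcon} introduced the {\bf capacity} of Byzantine consensus over capacity-limited links. They bounded it from above in every network, and approached the bound in complete 4-node networks. Their algorithm pays for a few notification bits in each generation of data. To come within $\eps$ of capacity it therefore uses generations of order $1/\eps$ bits, and every decision waits for a whole generation. In this paper we ask whether such a {\bf delay} is necessary. In their networks it can be reduced to $O(\log(1/\eps))$, whereas in some 6-node networks no algorithm can avoid it.

There are $n$ nodes, and up to $f$ of them are {\em faulty}. Every node has an infinite sequence of bits as its input, and irrevocably decides the bits of an infinite output. We require the following in every execution:
\begin{itemize}
\item {\em Termination}: each fault-free node eventually decides each output bit.
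\item {\em Consistency}: no two fault-free nodes decide a bit differently.
\item {\em Validity}: if the fault-free nodes share one input, that input is their output.
\end{itemize}

\subsection{Models}

\subsubsection{Network Model}
The network $G$ is synchronous and {\em complete}: for every ordered pair of distinct nodes, the link $(u,v)$ has a positive integer capacity $c_{uv}$. Time is divided into slots. In each slot the link carries $c_{uv}$ bits, which may depend on the whole input of $u$ and on what $u$ received in earlier slots. A missing bit is read as $0$, so silence conveys nothing extra. Algorithms are deterministic, and local computation is unrestricted.

\subsubsection{Adversary Model}
Throughout, $1\le f<n/3$. The adversary knows the algorithm and all inputs and states, and the faulty nodes send whatever it chooses.

\subsection{Delay of Consensus}
Let $b(t)$ be the length of the output prefix that all fault-free nodes have decided after $t$ slots. As in \cite{LVcon}, the capacity $C_{con}(G)$ is the supremum of the throughputs $\lim b(t)/t$ that an algorithm can guarantee.

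\mybox{An algorithm has {\bf rate} $R$ and {\bf delay} $D\ge0$ if $b(t)\ge Rt-D$ for all $t$ in all executions. The {\bf delay of consensus} $D_G(\eps)$ is the infimum of the delays of algorithms with rate $C_{con}(G)-\eps$.}

Delay is measured in bits: the $i$-th output bit is decided by time $\lceil (i+D)/R\rceil$. Asymptotic statements refer to $\eps\to0$ with $G$ and $f$ fixed. Logarithms are to base $2$.

For disjoint node sets let $c(X,Y)=\sum_{u\in X,v\in Y}c_{uv}$ and $\widehat{XY}=c(X,Y)+c(Y,X)$. A {\em quorum} is a set of $n-f$ nodes. A {\em cut} of a quorum is a partition $\{X,Y\}$ of it into two nonempty sets. Taking minima over all cuts of all quorums, define
\[
I^*=\min_{|Y|\le f}c(X,Y),\qquad U^*=\min\widehat{XY},\qquad K=\min\{I^*,U^*\}.
\]
The bound $C_{con}(G)\le I^*$ is Theorem 1 of \cite{LVcon}, and $U^*$ appears in the bound for broadcast in \cite{NAB}. Our proofs show along the way that $C_{con}(G)=K$. We call a cut {\em tight} if $\widehat{XY}=K$.

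\subsection{Results}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $G$ be a complete network.
\begin{enumerate}
\item[(a)] If some quorum has a tight cut, then $D_G(\eps)=\Omega(\log(1/\eps))$.
\item[(b)] If some quorum has two distinct tight cuts, then $D_G(\eps)\ge\frac1{16\eps}-\frac32$. Moreover, no algorithm guarantees $b(t)\ge Kt-o(\sqrt t)$.
\end{enumerate}
\end{theorem}

The upper bounds use the following conditions.
\begin{itemize}
\item[$(\mathrm P_j)$] Whenever a quorum is partitioned into $s\ge j$ nonempty parts, the links between different parts have total capacity at least $(s-1)K$.
\item[$(\mathrm Q)$] $U^*<I^*$, all tight cuts are cuts of one quorum, and every part of their common refinement has more than $f$ nodes.
\end{itemize}
Both sides of a tight cut have more than $f$ nodes, since otherwise $\widehat{XY}>I^*$. So $(\mathrm Q)$ holds whenever $U^*<I^*$ and the tight cut is unique.

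\begin{theorem}[Upper bounds]
\label{thm:upper}
Let $G$ be a complete network.
\begin{enumerate}
\item[(a)] If there is no tight cut, or if $(\mathrm P_3)$ holds, then $D_G(\eps)=O(\log(1/\eps))$.
\item[(b)] If $(\mathrm P_4)$ or $(\mathrm Q)$ holds, then $D_G(\eps)=O(\eps^{-1}\log(1/\eps))$.
\end{enumerate}
\end{theorem}

Together these give a sharp threshold in the number of nodes.

\begin{corollary}
\label{cor:threshold}
If $n\le3f+2$, then $D_G(\eps)=O(\log(1/\eps))$ for every complete network, and for $n=3f+2$ this order is attained. If $n=3f+3$, then $D_G(\eps)=O(\eps^{-1}\log(1/\eps))$ for every complete network. For every $n\ge3f+3$ there is a complete network with
\[
\Omega(1/\eps)\le D_G(\eps)\le O(\eps^{-1}\log(1/\eps)).
\]
\end{corollary}

This is not a classification of all networks. We do not know whether a unique tight cut always permits logarithmic delay. For networks outside Theorem \ref{thm:upper}, our only upper bound is that $D_G(\eps)$ is finite.

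The closest earlier work concerns throughput and total communication. Besides \cite{LVcon}, Liang and Vaidya achieved one third of the broadcast capacity in general networks \cite{NAB}. Their $L$-bit consensus algorithm \cite{LVmulti} has an overhead proportional to $\sqrt L$, which also comes from the choice of a generation size. They posed fault-free equality testing in \cite{LVeq}. Alon, Efremenko and Sudakov \cite{AES} found its leading-order cost for many graphs, using the constructions of Behrend \cite{Behrend} and Ruzsa and Szemer\'edi \cite{RS}. In that problem there is a single decision at the end. Theorem \ref{thm:lower} depends on the streaming formulation of \cite{LVcon}, which lets us examine the algorithm at a time of our choosing.

Our algorithm borrows several ideas. Checking real linear combinations together with inner products is the method of polytope codes \cite{KTT,FKW}. Lemma \ref{lem:single} restates a construction of Vrana and Christandl \cite{VC}. We also use dispute control \cite{BH,NAB}, the implicit all-zero messages of Burns and Lynch \cite{BL}, redundant digits as in on-line arithmetic \cite{TE}, and the change of base of Dodis, P\u atra\c scu and Thorup \cite{DPT}. The main new step is to read the input as a matrix of real numbers and to verify it at ever finer scales. The code is then never terminated, and the cost of ending a block is never paid.

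\section{Lower Bound}
\label{sec:lower}

Fix an algorithm. Let $E(x)$ be the execution in which all nodes are fault-free and have input $x$. Its output is $x$. We first record a standard splicing argument.

\begin{lemma}
\label{lem:splice}
Let $X_1,\dots,X_s$ be nonempty sets that partition a quorum. For each $i$, let $E_i$ be an execution in which $X_i$ is fault-free and $b(t)\ge\ell$. Suppose that, for all $i\neq j$, the links between $X_i$ and $X_j$ carry the same bits in $E_i$ and $E_j$ during the first $t$ slots. Then the outputs of $E_1,\dots,E_s$ share their first $\ell$ bits.
\end{lemma}
\begin{proof}
Give the nodes of $X_i$ their inputs from $E_i$. Let the $f$ nodes outside the quorum be faulty, and let them send to $X_i$ what they send in $E_i$. By induction on the slot, $X_i$ has the same view as in $E_i$ through slot $t$, and so makes the same decisions. Now apply consistency.
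\end{proof}

This gives $C_{con}(G)\le U^*$. Indeed, fix $R>U^*$ and $t_0$, and consider the inputs $x$ for which $E(x)$ has $b(t)\ge Rt$ for all $t\ge t_0$. By the lemma they have at most $2^{U^*t}$ prefixes of length $\lceil Rt\rceil$ for each such $t$, so they form a null set. Countably many null sets cannot cover all inputs. Together with \cite{LVcon}, we get
\begin{equation}
\label{eq:converse}
C_{con}(G)\le K .
\end{equation}
Equality is proved in Section \ref{subsec:throughput}. In this section we consider algorithms of rate $K-\eps$.

The idea behind Theorem \ref{thm:lower} is that a tight cut has very little redundancy to spend. In some short time window it spends almost none, and then it accepts almost any traffic as legitimate.

Let $\Delta,m\ge1$ be integers, $w=\Delta+2$ and $T=mw$. Call the algorithm {\em $(\Delta,T)$-fast} if $b(t)\ge Kt-\Delta$ for all $t\le T$ in all executions. Assume that it is, and put $\ell(t)=\max\{0,Kt-\Delta\}$. Let $\mathcal X$ be the set of inputs that are zero after the first $KT$ bits, and let $x$ be uniform on $\mathcal X$.

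For a tight cut and $t\le T$, let $\Pi_t(x)$ be the $Kt$ bits that cross it in the first $t$ slots of $E(x)$. A string {\em occurs} if it equals $\Pi_t(x')$ for some $x'\in\mathcal X$. By Lemma \ref{lem:splice}, $\Pi_t(x)$ determines the first $\ell(t)$ bits of $x$. This has two consequences.

First, write $\Ent$ for entropy and let $\delta_j=Kw-\Ent(\Pi_{jw}\mid\Pi_{(j-1)w})\ge0$. By the chain rule,
\begin{equation}
\label{eq:deficit}
\sum_{j=1}^m\delta_j=KT-\Ent(\Pi_T)\le\Delta .
\end{equation}
Second, let $\phi_t(x)$ be the number of values of $\Pi_t(x')$ over those $x'\in\mathcal X$ that share their first $\ell(t)$ bits with $x$. Different prefixes give disjoint sets of transcripts, so
\begin{equation}
\label{eq:fiber}
\mathbb E\,\phi_t(x)\le 2^{Kt-\ell(t)}\le2^\Delta=2^w/4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\{X,Y\}$ be tight, take $m=\Delta2^{Kw+1}$, and suppose that the algorithm is $(\Delta,T)$-fast. By \eqref{eq:deficit}, some $j$ has $\delta_j\le2^{-Kw-1}$. Put $s=(j-1)w$ and $t=jw$.

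Call a value of $\Pi_s$ {\em full} if all its $2^{Kw}$ extensions to time $t$ occur. Given a value that is not full, the entropy of $\Pi_t$ is at most $\log(2^{Kw}-1)\le Kw-2^{-Kw}$. Hence $\Pi_s(x)$ is full with probability at least $1/2$. By \eqref{eq:fiber} and Markov's inequality, we can fix $x$ such that $\Pi_s(x)$ is full and $\phi_t(x)<2^w$.

Choose $u\in Y$ and $v\in X$. For $\beta\in\{0,1\}^w$, let $E_\beta$ be the execution in which all inputs are $x$ and only $u$ is faulty. Its sole deviation is to overwrite the first bit on link $(u,v)$ in slots $s+1,\dots,t$ with the bits of $\beta$. By validity, $E_\beta$ has output $x$.

The $2^w$ transcripts of the cut in these executions are distinct extensions of $\Pi_s(x)$, so they all occur. Since $\phi_t(x)<2^w$, one of them equals $\Pi_t(x')$ for an $x'$ that differs from $x$ in the first $\ell(t)$ bits. This contradicts Lemma \ref{lem:splice}, applied with that $E_\beta$ for $X$ and with $E(x')$ for $Y$.

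Now let the algorithm have rate $K-\eps$ and delay $D$, and put $\Delta=\lceil D\rceil+1$. It is not $(\Delta,T)$-fast, so $\eps T>1$. As $T=2^{O(\Delta)}$, we obtain $D=\Omega(\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $X$ and $Y$ be sides of two distinct tight cuts of a quorum $H$. Write $d(S)$ for the two-way capacity between $S$ and $H\setminus S$. If the two cuts divided $H$ into four nonempty parts, completeness would give
\[
2K\le d(X\cap Y)+d(X\cup Y)=2K-2c(X\setminus Y,Y\setminus X)-2c(Y\setminus X,X\setminus Y)<2K .
\]
So we may choose the sides with $X\cap Y=\emptyset$. The set $Z=H\setminus(X\cup Y)$ is nonempty because the cuts are distinct.

Let $A_t$, $B_t$ and $B'_t$ be the transcripts between $X$ and $Y$, between $X$ and $Z$, and between $Y$ and $Z$. The two cuts have transcripts $\Pi_t=(A_t,B_t)$ and $\Pi'_t=(A_t,B'_t)$. Put $\alpha=\widehat{XY}\ge1$.

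Take $m=4\Delta$ and suppose that the algorithm is $(\Delta,T)$-fast. By \eqref{eq:deficit} for both cuts, some $j$ has $\delta_j+\delta'_j\le1/2$. Put $s=(j-1)w$ and $t=jw$. Choose $z$ uniformly from $\mathcal X$, and form $\tilde A$ by appending $\alpha w$ independent uniform bits to $A_s(z)$. Consider three events.
\begin{enumerate}
\item {\em The pair $(\tilde A,B_t(z))$ does not occur.} Let $\tilde\pi$ be its distribution, and let $\pi$ be that of $(A_t,B_t)$. In the window, $B$ grows by $(K-\alpha)w$ bits, so the chain rule gives $\Ent(A_t\mid A_s,B_t)\ge\alpha w-\delta_j$. By Jensen's inequality,
\[
\tilde\pi(\operatorname{supp}\pi)=\mathbb E_\pi\frac{\tilde\pi}{\pi}\ \ge\ 2^{\mathbb E_\pi\log(\tilde\pi/\pi)}=2^{\Ent(A_t\mid A_s,B_t)-\alpha w}\ \ge\ 1-\delta_j .
\]
So this event has probability at most $\delta_j$.
\item {\em The pair $(\tilde A,B'_t(z))$ does not occur for the second cut.} Likewise, this has probability at most $\delta'_j$.
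\item {\em The pair $(\tilde A,B_t(z))$ equals $\Pi_t(x)$ for some $x\in\mathcal X$ with the same first $\ell(t)$ bits as $z$.} Given $z$, the pair is uniform on at least $2^w$ values. By \eqref{eq:fiber}, the probability is at most $1/4$.
\end{enumerate}
With positive probability none of these happens. We then have inputs $x,y,z$ with
\[
A_t(x)=A_t(y),\qquad B_t(x)=B_t(z),\qquad B'_t(y)=B'_t(z),
\]
where $x$ and $z$ differ in the first $\ell(t)$ bits. This contradicts Lemma \ref{lem:splice}.

Thus no algorithm is $(\Delta,4\Delta(\Delta+2))$-fast for any $\Delta\ge1$, which rules out $b(t)\ge Kt-o(\sqrt t)$. For an algorithm of rate $K-\eps$ and delay $D$, take $\Delta=\lfloor2D\rfloor+1$. Then $4\eps\Delta(\Delta+2)>\Delta-D>\Delta/2$, and so $2D+3\ge\Delta+2>1/(8\eps)$.
\end{proof}

\section{Codes for Complete Networks}
\label{sec:codes}

Our algorithm switches between finitely many modes, and uses one code over the real numbers in each. This section constructs the codes. We use three classical theorems.
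\begin{itemize}
\item (Edmonds \cite{Edmonds}.) A directed multigraph has $k$ arc-disjoint spanning arborescences from a root if at least $k$ arcs enter every nonempty vertex set that avoids the root.
\item (Tutte \cite{Tutte}, Nash-Williams \cite{NW}.) A multigraph has $k$ edge-disjoint spanning trees if every partition of its vertices into $s$ nonempty parts is crossed by at least $(s-1)k$ edges.
\item (Lov\'asz, Saks and Schrijver \cite{LSS}.) The vertices of a $k$-connected graph on $M>k$ vertices can be given vectors in $\RR^{M-k}$ so that distinct nonadjacent vertices have orthogonal vectors and any $M-k$ of the vectors are linearly independent.
\end{itemize}

\subsection{Modes and Rigid Codes}

The algorithm keeps two sets of unordered node pairs, the {\em disputes} $W$ and the {\em input conflicts} $W'$. We call $(W,W')$ a {\em mode} if some quorum contains no pair of $W\cup W'$. For each mode fix one such quorum $P$. Its nodes are the {\em holders}, and only their inputs are used in the mode.

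A quorum is {\em plausible} if it contains no pair of $W$. A node is {\em live} if it belongs to a plausible quorum. The live nodes outside $P$ are the {\em learners}, and there are at most $f$ of them. A link is {\em usable} if its ends are live and not in dispute. Note that any $f+1$ nodes include a holder.

A {\em tree} is a set of arcs on usable links that consists of one arc entering each learner, and that contains a path from $P$ to each learner. Trees will come from Edmonds' theorem, with $P$ contracted to the root, and the following lemma.

\begin{lemma}
\label{lem:trees}
The usable links entering any nonempty set $S$ of learners have total capacity at least $I^*$.
\end{lemma}
\begin{proof}
Take a plausible quorum $H$ that meets $S$. The links from $H\setminus S$ to $H\cap S$ are usable, and $1\le|H\cap S|\le f$.
\end{proof}

A {\em code of rate $R$} for a mode consists of:
\begin{enumerate}
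\item positive integers $m$ and $k=mR$, and a set of {\em arcs}, at most $mc_{uv}$ on each usable link $(u,v)$;
\item disjoint trees $\mathcal T_1,\dots,\mathcal T_k$ among these arcs;
\item a row vector $a_e(\theta)\in\RR[\theta]^k$ for each arc $e$, with $a_e(0)=\iota_e$. Here $\iota_e$ is the $i$-th unit vector if $e\in\mathcal T_i$, and is zero if $e$ lies in no tree.
\end{enumerate}
For a matrix $\xi\in\RR^{k\times N}$, the arc $e$ is meant to carry $a_e(\theta)\xi$. At $\theta=0$ this just routes row $i$ along $\mathcal T_i$. The perturbation makes the same traffic serve as an equality test.

For matrices $\xi_v\in\RR^{k\times N}$ indexed by the nodes of a plausible quorum $H$, consider the conditions
\begin{itemize}
\item[(L)] $a_e(\theta)\xi_u=a_e(\theta)\xi_v$ for every arc $e$ with ends $u,v\in H$;
\item[(G)] the Gram matrix $\xi_v\xi_v^{\mathsf T}$ is the same matrix $\Gamma$ for all $v\in H$.
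\end{itemize}
The code is {\em rigid} if there is $\theta_0>0$ such that, for all $0<\theta\le\theta_0$, all $N$ and all plausible $H$, conditions (L) and (G) force the $\xi_v$ to be equal. It is {\em linearly rigid} if (L) alone does so. It has {\em spare arcs} if each usable link $(u,v)$ into a holder has fewer than $mc_{uv}$ arcs.

\subsection{Generic Codes}

\begin{lemma}
\label{lem:generic}
Under $(\mathrm P_3)$, every mode has a linearly rigid code of rate $K$. Under $(\mathrm P_4)$, every mode has a rigid code of rate $K$.
\end{lemma}
\begin{proof}
Take $m=1$ and put $c_{uv}$ arcs on each usable link. Lemma \ref{lem:trees} gives $K$ disjoint trees. Let $a_e(\theta)=(1-\theta)\iota_e+\theta b_e$, where the entries of the $b_e$ are algebraically independent over $\mathbb Q$. For all small $\theta>0$:
\begin{enumerate}
\item[(i)] any $K$ of the vectors $a_e(\theta)$ are linearly independent;
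\item[(ii)] if the arcs inside a node set contain $K$ disjoint undirected spanning trees, then the equations (L) on these arcs make $\xi_v$ constant on the set.
\end{enumerate}
Indeed, each assertion follows from the nonvanishing of a determinant, which is an integer polynomial in the entries of the vectors. None of these polynomials is identically zero: for (ii), put the $i$-th unit vector on the $i$-th spanning tree. So each determinant is nonzero at $\theta=1$, and hence at all but finitely many $\theta$.

Fix a plausible quorum. Define the {\em excess} of a partition into $s$ parts as $(s-1)K$ minus the number of arcs between parts. If no partition has positive excess, then (L) suffices, by the Tutte--Nash-Williams theorem and (ii). Since $K\le U^*$, this is always the case under $(\mathrm P_3)$.

Otherwise take a partition of maximum excess. Under $(\mathrm P_4)$ it has three parts $X,Y,Z$. No part has a partition of positive excess, because refining that part would increase the total excess. So (L) makes $\xi_v$ constant on each part, with values $\xi_X,\xi_Y,\xi_Z$.

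Let $a$ be the vector of an arc between $X$ and $Y$. At least $K$ arcs join $Z$ to $X\cup Y$. By (i) we can write $a=b+b'$, where $b$ is a combination of vectors of arcs between $X$ and $Z$, and $b'$ of arcs between $Y$ and $Z$. By (L),
\[
a\xi_X=a\xi_Y,\qquad b\xi_X=b\xi_Z,\qquad b'\xi_Y=b'\xi_Z .
\]
Any two of these three row vectors are computed from a common matrix, so (G) determines their inner product. Hence
\[
\|a\xi_X-b\xi_Z-b'\xi_Z\|^2=(a-b-b')\Gamma(a-b-b')^{\mathsf T}=0,
\]
that is, $a\xi_X=a\xi_Z$. This equation now holds for all arcs between $X$ and $Y\cup Z$. Their vectors span $\RR^K$, so $\xi_X=\xi_Z$. By symmetry, $\xi_Y=\xi_Z$.
\end{proof}

\subsection{Interpolated Codes}

Without a partition condition, we first treat one quorum, following \cite{VC}.

\begin{lemma}
\label{lem:single}
The edges of a $k$-edge-connected multigraph on at least three nodes can be given constant vectors $a_e\in\RR^k$ for which (L) and (G) force all $\xi_v$ to be equal.
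\end{lemma}
\begin{proof}
There are $M>k$ edges, and the line graph is $k$-connected. Take column vectors $o_e\in\RR^{M-k}$ for it from \cite{LSS}. The space $\mathcal K=\{y:\sum_e y_eo_e=0\}$ has dimension $k$, and each of its nonzero members has fewer than $k$ zero coordinates. Let the $a_e$ be the rows of a matrix whose columns are a basis of $\mathcal K$. Any $k$ of them are independent, and $\sum_eo_ea_e=0$.

Assume (L) and (G), and put $\eta_e=a_e\xi_v$ for either end $v$ of $e$. If $\langle o_e,o_{e'}\rangle\ne0$, then $e$ and $e'$ share an end, so $\langle\eta_e,\eta_{e'}\rangle=a_e\Gamma a_{e'}^{\mathsf T}$. In the Frobenius norm, for any fixed node $v$,
\[
\Big\|\sum_eo_e\eta_e\Big\|^2=\sum_{e,e'}\langle o_e,o_{e'}\rangle\,a_e\Gamma a_{e'}^{\mathsf T}=\Big\|\sum_eo_ea_e\xi_v\Big\|^2=0 .
\]
So the matrix with rows $\eta_e$ has its columns in $\mathcal K$, and $\eta_e=a_e\xi$ for a single $\xi$. Every node meets at least $k$ edges, whence $\xi_v=\xi$ for all $v$.
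\end{proof}

Different quorums need different vectors. We combine them by polynomial interpolation.

\begin{lemma}
\label{lem:interp}
(a) If $R$ is rational, $0<R\le I^*$ and $R<U^*$, then every mode has a rigid code of rate $R$ with spare arcs. (b) Under $(\mathrm Q)$, every mode has a rigid code of rate $R=K$.
\end{lemma}
\begin{proof}
In case (a), call a usable link {\em roomy} if it enters a holder. In case (b), call it roomy if it crosses no tight cut, and let $H^*$ be the quorum that has the tight cuts.

Choose $m_0$ with $k_0=m_0R$ an integer. The {\em base graph} has $m_0c_{uv}-1$ arcs on each roomy link and $m_0c_{uv}$ on each other usable link, so fewer than $n^2$ arcs are withheld. In case (a), none of them enters a learner, and $U^*>R$. In case (b), none crosses a tight cut, and $I^*>R$. Hence for large $m_0$ the base graph has $k_0$ disjoint trees and is $k_0$-edge-connected on each plausible quorum. Let $\iota_e\in\RR^{k_0}$ refer to these trees.

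List the plausible quorums as $H_1,\dots,H_J$. In case (b), let $H_1=H^*$ if $H^*$ is plausible. Let $a^j_e$ be the vectors of Lemma \ref{lem:single} for $H_j$, with $a_e^j=0$ for arcs not inside $H_j$.

Put $L=k_0J+1$, $m=m_0L$ and $k=k_0L$. Split $\xi\in\RR^{k\times N}$ into $L$ blocks of $k_0$ rows, and regard them as the coefficients of a polynomial $\xi(z)$ of degree less than $L$. Each base arc $e$ will have a vector $A_e(\theta,z)$ of degree at most $J$ in $z$. We replace $e$ by $L$ arcs, which carry the coefficients of $z^0,\dots,z^{L-1}$ in $A_e(\theta,z)\xi(z)$. On each roomy link we add $L-1$ {\em extra} arcs, which carry $\theta$ times the rows of the top $J$ blocks. A roomy link then has $mc_{uv}-1$ arcs. The $A_e$ are defined through vector polynomials $g_e$ of degree at most $J$.
\begin{itemize}
\item In case (a), choose $g_e(0)=\iota_e$ and $g_e(j)=a_e^j$ for $1\le j\le J$. Put $A_e=g_e(\theta z)$ and $z_j=j/\theta$. Then $A_e(0,z)=\iota_e$, so the copies of the base trees provide one tree for each of the $k$ rows.
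\item In case (b), let $\iota_e$ be the coefficient of $z^J$ in $g_e$, and choose $g_e(j-1)=a_e^j$ for $1\le j\le J$. Put $A_e=\theta^Jg_e(z/\theta)$ and $z_j=(j-1)\theta$. Then $A_e(0,z)=\iota_ez^J$, which provides trees for all rows outside the top $J$ blocks.

For the remaining rows, we claim that the roomy links contain a tree. Let $v$ be a learner in a plausible quorum $H$. If $H=H^*$, then the part containing $v$ in $(\mathrm Q)$ includes a holder, whose link to $v$ is roomy. Otherwise $H$ has a node outside $H^*$. All links between that node and the rest of $H$ are roomy, and $H$ includes a holder. This proves the claim. On one such tree we drop the factor $\theta$ from the extra arcs, which supplies the missing trees.
\end{itemize}
In both cases $A_e(\theta,z_j)$ is $a_e^j$ times a nonzero scalar when $\theta>0$.

Now assume (L) and (G) on $H_j$, with $\theta>0$. We claim that for every base arc $e$ with ends $u,v\in H_j$,
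\begin{equation}
\label{eq:product}
A_e(\theta,z)\big(\xi_u(z)-\xi_v(z)\big)\equiv0\pmod{(z-z_j)^L}.
\end{equation}
For $H_j=H^*$ in case (b), we have $z_j=0$ and this is just (L). In every other situation the roomy links connect $H_j$, so the extra arcs make the top $J$ blocks equal throughout $H_j$. The product in \eqref{eq:product} then has degree less than $L$, and (L) makes it zero.

Suppose that the $\xi_v$ are not all equal. Let $s<L$ be the lowest order at which their Taylor coefficients at $z_j$ are not all equal, and call these coefficients $\zeta_v$. The term of order $s$ in \eqref{eq:product} gives $a_e^j\zeta_u=a_e^j\zeta_v$. Also $\zeta_v=\Lambda\xi_v$ for a matrix $\Lambda$ independent of $v$, so the $\zeta_v$ have equal Gram matrices. By Lemma \ref{lem:single} they are all equal, a contradiction.
\end{proof}

\section{Delay of Complete Networks}
\label{sec:alg}

We now turn codes into an algorithm.

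\begin{theorem}
\label{thm:compile}
Suppose that every mode of a complete network has a rigid code of rate $R$. Then consensus is possible with rate $R-\eps$ and delay $O(\eps^{-1}\log(1/\eps))$. If all the codes are linearly rigid, or all have spare arcs, then delay $O(\log(1/\eps))$ is possible at this rate.
\end{theorem}

In this section, constants depend only on $G$, $f$ and the finitely many codes. Links carry $p$-bit {\em symbols}, where $p$ is large. We put
\[
q=2^p-\kappa,\qquad h=3f,\qquad\theta=q^{-h},
\]
where $\kappa$ is a sufficiently large constant. A {\em digit} is an element of $\{1,\dots,q-2\}$. We choose $p$, and a width $N$ with $1\le N\le q$, in Section \ref{subsec:throughput}.

Excluding $0$ and $q-1$ keeps numbers apart. Suppose that two base-$q$ fractions have equally many digits and first differ at position $j$. Then their distance is at least
\begin{equation}
\label{eq:gap}
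q^{-j}-(q-3)\sum_{i>j}q^{-i}>2q^{-j-1}.
\end{equation}

Two preliminary lemmas are needed. The first is the method of \cite{DPT}.

\begin{lemma}
\label{lem:base}
There are an encoder from bit streams to digit streams and a decoder that inverts it. The decoder is defined on all digit streams, and it produces at least $(g-1)(p-O(q^{-1/2}))$ initial bits from the first $g$ digits.
\end{lemma}
\begin{proof}
Let $M=q-2$ and $S_0=1$. Given $S_{g-1}$, put $B_g=\lfloor M/S_{g-1}\rfloor$, let $j_g$ be least with $2^{j_g}\ge B_g\sqrt M$, and put $S_g=\lceil2^{j_g}/B_g\rceil$. Then $\sqrt M\le S_g\le2\sqrt M+1$.

Read the next $j_g$ input bits as an integer $B_gs_g+r_g$, with $0\le r_g<B_g$ and $0\le s_g<S_g$. Digit $g$ encodes the pair $(s_{g-1},r_g)$, where $s_0=0$. Digits $g$ and $g+1$ determine these $j_g$ bits, and if they are not a valid encoding the decoder writes $j_g$ zeros. Finally,
\[
2^{j_g}>B_g(S_g-1)\ge M\,\frac{S_g}{S_{g-1}}\,\big(1-O(M^{-1/2})\big).
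\]
The product of these bounds telescopes, and $\log M=p-O(1/q)$.
\end{proof}

It therefore suffices to reach consensus on digit streams. The second lemma makes rigidity quantitative, uniformly in $N$.

\begin{lemma}
\label{lem:loj}
There are a constant $C$ and a constant integer $\mu\ge1$ with the following property. Let $H$ be plausible and $0\le\theta\le\theta_0$. Let $\omega_v\in[0,1]^{k\times N}$, for $v\in H$, satisfy (G), and put
\[
\Phi=\frac1N\sum_{u,v\in H}\|\omega_u-\omega_v\|^2,\qquad
\Psi=\frac1N\sum_{e=(u,v)\text{ inside }H}\|a_e(\theta)(\omega_u-\omega_v)\|^2 .
\]
Then $(\theta\Phi)^\mu\le C\Psi$. For linearly rigid codes, (G) is not needed.
\end{lemma}
\begin{proof}
The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} concerns continuous semialgebraic functions $F_1,F_2$ on a compact semialgebraic set. It states that if $F_2=0$ implies $F_1=0$, then $|F_1|^\mu\le C|F_2|$ for some $\mu$ and $C$.

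Stack the $\omega_v$ into a matrix $\Omega$. Then $\Phi$ and $\Psi$ are fixed polynomials in $\theta$ and $\Sigma=\Omega\Omega^{\mathsf T}/N$. The matrix $\Sigma$ lies in the compact semialgebraic set of positive semidefinite matrices with entries in $[-1,1]$ and equal diagonal blocks. For linearly rigid codes we omit the last condition. This set does not depend on $N$, and each of its members is the Gram matrix of some real matrix. So rigidity says that $\Psi=0$ implies $\theta\Phi=0$, and the inequality applies. There are finitely many modes and quorums, so one pair $\mu,C$ serves for all.
\end{proof}

Put $\nu=(h+5)\mu$. The algorithm runs in {\em epochs}, each in one mode, starting with $W=W'=\emptyset$. It maintains the following invariant.
\begin{itemize}
\item[(I)] The fault-free nodes agree on $W$, $W'$ and the decided digits. Every pair in $W$ contains a faulty node. If the fault-free inputs are equal, so does every pair in $W'$.
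\end{itemize}
Under (I), every quorum of fault-free nodes is plausible. So fault-free nodes are live, and the links between them are usable.

\subsection{Normal Operation}
\label{subsec:normal}

In an epoch, each live node $v$ has a stream $x_v(1),x_v(2),\dots$ of $k\times N$ digit matrices, called {\em generations}. A holder fills them with its input, starting at the first undecided digit. A learner fills them in as the epoch proceeds.

For a stream $x$, let $\xi^g=\sum_{1\le j\le g}x(j)q^{-j}$, with $x(j)=0$ and $\xi^j=0$ for $j\le0$. Write $a_e(\theta)=\iota_e+\theta a'_e$, so that $a'_e$ is bounded. The {\em label} of arc $e$ at {\em level} $g\ge0$ is the integer vector
\[
y_e(g)=\lfloor\eta_e(g)\rfloor,\qquad \eta_e(g)=q^g\big(\iota_e\xi^{g+1}+\theta a'_e\xi^{g+1-h}\big).
\]
It depends on recent generations through at most one row. We have $y_e(0)=0$. Since $\theta=q^{-h}$, and the entries of $\xi^g-\xi^{g+1-h}$ are below $q^{h-g-1}$,
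\begin{equation}
\label{eq:approx}
\|y_e(g)-q^ga_e(\theta)\xi^g\|_\infty=O(1).
\end{equation}
Also $\eta_e(g)-q\eta_e(g-1)=\big(\iota_ex(g+1)+a'_ex(g+1-h)\big)/q=O(1)$. So the entries of the {\em increment} $y_e(g)-qy_e(g-1)$ lie in a fixed range of $q+O(1)$ integers. For large $\kappa$ each entry fits in one symbol, and any desired constant number of symbol values can be {\em reserved}. A receiver recovers the labels from their increments.

The {\em window} of $v$ at generation $g$ is
\[
\omega_v(g)=\sum_{j=0}^{\nu}x_v(g+j)q^{-j-1}.
\]
The entries of its Gram matrix are nonnegative multiples of $q^{-2\nu-2}$ and are less than $q$. Written in base $q$, the matrix takes at most a constant number $\sigma$ of symbols.

For $e\in\mathcal T_i$, let $d_e\le f-1$ be the distance in $\mathcal T_i$ from $P$ to the tail of $e$. For other arcs let $d_e=0$. The epoch proceeds in rounds $r=1,2,\dots$, with one packet per usable link per round. Each live node $v$ that is not yet {\em alarmed} performs the following steps, skipping levels and generations below $1$.
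\begin{enumerate}
\item {\em Send.} On each outgoing arc $e$, send the increment of level $r-3d_e$, computed from $x_v$. On each usable link to a holder, also send the Gram matrix of $\omega_v(r-h-\nu)$. The symbols on a link, padded with zeros, form a {\em data packet}.
\item {\em Learn.} If $v$ is a learner, do the following for each $i$. Let $e$ be the arc of $\mathcal T_i$ entering $v$, and let $g=r-3d_e$. If $g\ge2$, search for digits in row $i$ of generations $g-1,g,g+1$ that, together with the digits already fixed, reproduce the received label $y_e(g)$. Fix row $i$ of generation $g-1$ accordingly. By \eqref{eq:gap}, all solutions agree on it.
\item {\em Check.} On each incoming arc, compare the received label of level $r-h$ with the one computed from $x_v$. If $v$ is a holder, also compare each received Gram matrix with its own.
\item {\em Alarm.} Become alarmed for the rest of the epoch if a search or comparison fails, or if a usable link delivers anything other than a well-formed data packet.
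\end{enumerate}
With linearly rigid codes, the Gram matrices are omitted.

These steps use only digits that are already available. At the start of round $r$, every row is known through generation $r-3(f-1)-2=r+1-h$. This covers the checks, the windows and the terms with $a'_e$. Moreover, a learner that is the tail of $e\in\mathcal T_i$ knows row $i$ through generation $r-3(d_e-1)-2=(r-3d_e)+1$, as the term with $\iota_e$ requires.

\subsection{Voting}
\label{subsec:vote}

The nodes must agree on whether anyone is alarmed. They do so by an error-free $(f+1)$-round Byzantine broadcast of one bit \cite{PSL}. {\em Vote $r$} starts in round $r+1$. In it, each node broadcasts a flag that is $1$ if it was alarmed at the end of round $r$. At most $f+1$ votes run at once.

Call a vote message {\em quiet} if it is the message sent at that point when all nodes are fault-free and all flags are $0$. A data packet stands for quiet messages in all running votes, so these messages occupy no space. An alarmed node sends {\em control packets} instead of data. The first symbol of a control packet is a reserved value that encodes the sender's vote messages. Anything other than a control packet on a usable link is read as quiet, and so is anything on an unusable link.

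A fault-free node that is not alarmed has only had flag $0$ and has only read quiet messages. Its own vote messages are therefore quiet. Hence all vote messages between fault-free nodes are conveyed correctly, and the votes are correct broadcasts.

Vote $r$ {\em passes} if every live node has agreed flag $0$. Each node $v$ then decides $x_v(g)$ for all $g\le r-h-\nu$. The first vote that does not pass ends normal operation, in the same round at all fault-free nodes.

\begin{theorem}[Correctness of Normal Operation]
\label{thm:normal}
Assume (I), and let $p$ be large. If vote $r$ passes, then for each $g\le r-h-\nu$ all fault-free nodes have the same $x_v(g)$. In particular, it is generation $g$ of the input of every fault-free holder.
\end{theorem}
\begin{proof}
No fault-free node is alarmed by the end of round $r$. We use induction on $g$. Any two fault-free nodes lie in a fault-free quorum $H$, which is plausible and includes a holder. If Gram matrices are in use, that holder has checked (G) for the windows $\omega_v=\omega_v(g)$, $v\in H$.

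On each arc $e=(u,v)$ inside $H$, the labels of level $g+\nu\le r-h$ computed from $x_u$ and from $x_v$ are equal. By induction, $\xi_u^{g+\nu}-\xi_v^{g+\nu}=q^{1-g}(\omega_u-\omega_v)$. So \eqref{eq:approx} gives
\[
\|a_e(\theta)(\omega_u-\omega_v)\|_\infty=O(q^{-\nu-1}),
\]
and hence $\Psi=O(q^{-2\nu-2})$. If the $x_v(g)$ were not all equal on $H$, then \eqref{eq:gap} would give $\Phi\ge q^{-4}/N\ge q^{-5}$. Thus $(\theta\Phi)^\mu\ge q^{-\nu}$, which contradicts Lemma \ref{lem:loj} for large $q$.
\end{proof}

\subsection{Diagnosis}

Let vote $r$ be the first that does not pass. Then $g_0=\max\{0,r-1-h-\nu\}$ generations have been decided in this epoch. The nodes perform the following steps by ordinary Byzantine broadcast over all links. Malformed values are replaced by defaults, and ties are broken by a fixed rule.
\begin{enumerate}
\item Each holder broadcasts its generations $g_0+1,\dots,r+1$. If two holders broadcast different values, their pair is added to $W'$ and the epoch ends.
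\item Otherwise the decided and the broadcast generations form a commonly known sequence $x^*(1),\dots,x^*(r+1)$. Call a packet of rounds $1,\dots,r$ {\em ideal} if it is the data packet computed from $x^*$. Each live node reports the first round $\rho\le r$ in which a usable link brought it a packet that is not ideal, together with the sender. If there was no such round, it reports nothing.
\item If there are reports, one with least $\rho$ is selected, and the pair of reporter and sender is added to $W$. If there are none, a live node with flag $1$ in vote $r$ is selected, and all pairs containing it are added to $W$.
\end{enumerate}
If the new $(W,W')$ is a mode, the next epoch starts. Otherwise the nodes decide that all remaining digits are $1$.

\begin{theorem}[Correctness of Diagnosis]
\label{thm:diag}
A diagnosis takes $O(Np)$ slots, preserves (I), and enlarges $W$ or $W'$.
\end{theorem}
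\begin{proof}
Step 1 broadcasts $O(1)$ generations. For step 2, consider a packet that a fault-free node received on a usable link in a round $\rho<g_0$. It was well formed. Its contents, and all earlier labels on that link, were checked by round $\rho+h\le r-1$ against generations at most $g_0$. These generations agree with $x^*$, so the packet is ideal. A fault-free report thus has $r-\rho=O(1)$, and $O(1)$ bits suffice for each report. This gives the time bound.

A pair added in step 1 is new, since $P$ contains no pair of $W'$. If the fault-free inputs are equal, it contains a faulty node.

In step 2, $x^*$ agrees with the stream of every fault-free holder, by Theorem \ref{thm:normal} and step 1. Consider a fault-free node that has received only ideal packets on usable links before round $\rho\le r+1$. By induction on the round, it has fixed only digits of $x^*$ and is not alarmed before round $\rho$. If $\rho\le r$, it sends ideal packets in round $\rho$.

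Suppose that both nodes of the selected report were fault-free. By the minimality of $\rho$, the sender received only ideal packets before round $\rho$, so the reported packet was ideal. This is a contradiction. The pair is new because the link was usable.

If there is no report, then no fault-free node was alarmed at the end of round $r$, so the selected node is faulty. It is live, so some pair containing it is new.
\end{proof}

\subsection{Throughput and Delay Analysis}
\label{subsec:throughput}

\begin{proof}[Proof of Theorem \ref{thm:compile}]
Consistency follows from Theorems \ref{thm:normal} and \ref{thm:diag}. If the fault-free inputs are equal, then (I) shows that $(W,W')$ is always a mode. Every decided digit is then the input digit of a fault-free holder, which gives validity. There are at most $n(n-1)$ diagnoses.

We consider three cases.
\begin{itemize}
\item With linearly rigid codes, take $N=1$ and $\sigma'=0$.
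\item With spare arcs, take $N=\sigma$ and $\sigma'=0$. A Gram matrix fits in the space of a missing arc.
\item In general, take $N=\lceil2R\sigma/\eps\rceil$ and $\sigma'=\sigma$.
\end{itemize}
Put $p=\lceil3\log(1/\eps)\rceil$. For small $\eps$ we have $N\le q$ and $q^{-1/2}=o(\eps)$. In each case a round fits in $\tau=(mN+\sigma')p$ slots.

An epoch that has lasted $t'$ slots, including its diagnosis, has decided at least $t'/\tau-O(1)$ generations of $mRN$ digits each. The number of epochs is bounded. So by time $t$ the number of decided digits is at least $(R/p)(1-\sigma'/N)\,t-O(N)$. By Lemma \ref{lem:base},
\[
b(t)\ \ge\ R\Big(1-\frac{\sigma'}N-O(q^{-1/2})\Big)t-O(Np)\ \ge\ (R-\eps)t-O(Np).
\]
This proves termination and both delay bounds.
\end{proof}

\begin{proof}[Proof that $C_{con}(G)=K$, and of Theorem \ref{thm:upper}]
Lemma \ref{lem:interp}(a) and Theorem \ref{thm:compile} apply to every rational $R$ with $0<R<K$. With \eqref{eq:converse}, this gives $C_{con}(G)=K$ and shows that $D_G(\eps)$ is always finite.

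If there is no tight cut, then $K=I^*<U^*$, and Lemma \ref{lem:interp}(a) applies with $R=K$. The remaining cases of Theorem \ref{thm:upper} follow from Lemmas \ref{lem:generic} and \ref{lem:interp}(b), again by Theorem \ref{thm:compile}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Partition a quorum into $s$ parts. A part with at most $f$ nodes has incoming capacity at least $I^*\ge K$ from the other parts. So if the crossing capacity is less than $(s-1)K$, at least two parts have more than $f$ nodes. Then $2(f+1)+s-2\le n-f$, that is, $s\le n-3f$. Hence $(\mathrm P_3)$ holds when $n\le3f+2$, and $(\mathrm P_4)$ holds when $n=3f+3$. Theorem \ref{thm:upper} gives the two universal bounds.

For the examples, let $z=n-3f-2\ge0$. Split the nodes into groups $F,X,Y,Z$ of sizes $f$, $f+1$, $f+1$ and $z$. Give capacity $2f+3$ to the links from $X\cup Y$ to $Z$. Give capacity $1$ to the other links that join two of the groups $X,Y,Z$. Put
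\[
K_0=2(f+1)^2+(2f+4)(f+1)z .
\]
All remaining links are {\em heavy}, with capacity $2K_0$.

A cut is crossed by heavy links in both directions unless its quorum is $X\cup Y\cup Z$ and it splits no group. In that quorum, the cuts that isolate $X$ and $Y$ have two-way capacity $K_0$. If $z\ge1$, then $c(X\cup Y,Z)=(4f+6)(f+1)z\ge K_0$. As $|X|,|Y|>f$, it follows that $I^*\ge U^*=K=K_0$.

For $z=0$ there is a tight cut, and Theorem \ref{thm:lower}(a) applies. For $z\ge1$ the quorum has two distinct tight cuts, and Theorem \ref{thm:lower}(b) applies. Finally, the heavy links inside any quorum form at most three components. A partition into $s\ge4$ parts therefore separates at least $s-3$ heavy pairs, of total capacity $4K(s-3)\ge(s-1)K$. So $(\mathrm P_4)$ holds, and Theorem \ref{thm:upper}(b) gives the upper bound.
\end{proof}

\end{document}
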